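\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label=\normalfont{(\Roman*)},leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Sinkhorn Distributionally Robust Testing of Many Hypotheses:\\ An Approximation Scheme and Matching Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the cost of Sinkhorn distributionally robust testing among $M$ hypotheses, where $M$ is part of the input. We use the quadratic transport cost, one test observation, and the exact error probability of randomized tests. Given $n$ training samples in $\R^d$, our randomized algorithm computes the optimal worst-case error, a closed-form detector, and generators of least-favorable distributions, all to additive accuracy $\delta$. It uses $d\,n^{O(\min\{M,1/\delta\})}\delta^{-4}$ real operations, whatever the regularization, the radii, and the scale of the data. Under the randomized Gap Exponential Time Hypothesis, the exponent $\min\{M,1/\delta\}$ is optimal up to a constant factor for each of the three tasks. Computing the optimal error to accuracy $1/(32M^3)$ is NP-hard. The hard instances have growing dimension and small regularization. They use a zero-knowledge encoding of satisfiability, which lets one hidden assignment affect every training sample. The same instances give conditional lower bounds for Wasserstein robust testing and Wasserstein barycenters at an accuracy independent of $n$.
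\end{abstract}

\section{Introduction}

A test designed for estimated distributions can fail when the estimates are wrong. Robust testing replaces each distribution by an ambiguity set and controls the worst error over these sets \cite{huber}. Wasserstein ambiguity sets can be built directly from training samples \cite{gao}. Their entropic counterparts, the Sinkhorn ambiguity sets \cite{sdro}, have the further advantage that all their members have densities.

Existing methods for Sinkhorn distributionally robust hypothesis testing (SDRHT) treat two hypotheses. Wang and Xie \cite{wx} discretize the problem by sampling. Wang, Gao, and Xie \cite{wgx} use random features and mixed-integer programming. Zhang, Liu, and Wang \cite{source} generate the least-favorable distributions by gradients of convex neural networks. None of these works bounds the time needed to reach a prescribed accuracy. Both \cite{wx} and \cite{source} propose the extension to several hypotheses, and \cite{source} asks specifically for a closed-form detector and an efficient algorithm.

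Many hypotheses have been studied for moment constraints \cite{magesh} and for unregularized transport. In the latter case, Garc\'ia Trillos, Jacobs, and Kim \cite{gjk} identify the optimal error with a multimarginal transport problem, and \cite{gg} treats other losses. That problem has one variable for every group of samples from distinct classes, so its size is exponential in $M$. Dai et al.\ \cite{dai} and Garc\'ia Trillos et al.\ \cite{gjkw} make it smaller by keeping only small groups. On the negative side, Altschuler and Boix-Adser\`a \cite{ab} prove that the related barycenter problem is NP-hard, at an accuracy that shrinks with the number of samples. These results leave open how much work a fixed accuracy requires when the hypotheses are numerous.

In this work, we answer that question for SDRHT with the quadratic cost, one observation, and randomized tests. Our contributions are as follows.
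\begin{itemize}
\item \textbf{Approximation Scheme:} For any $M$, we compute the optimal error, a detector, and least-favorable distributions to additive accuracy $\delta$ in $d\,n^{O(\min\{M,1/\delta\})}\delta^{-4}$ real operations (Theorem~\ref{thm:upper}). No surrogate loss is used. The detector is a water-filling rule with $n+M$ parameters.
\item \textbf{Optimal Exponent:} Under the randomized Gap Exponential Time Hypothesis, each of the three tasks needs an exponent of order $\min\{M,1/\delta\}$ (Theorem~\ref{thm:lower}). The bound applies to all algorithms, and hence to any multi-class version of the generative method in \cite{source}. It is proved on instances with growing dimension and small regularization.
\item \textbf{Unregularized Transport:} Under the same hypothesis, we obtain lower bounds for Wasserstein robust testing and for Wasserstein barycenters at accuracy of order $1/M$ (Corollary~\ref{cor:wass}).
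\end{itemize}

Several ingredients come from earlier work. Truncation to small groups is the idea of \cite{dai,gjkw}, and the exponential tilts are those of Sinkhorn duality \cite{sdro}. Our sampling is in the spirit of Karp and Luby \cite{kl}, and the updates are online gradient descent \cite{zink}. The lower bound uses Barrington's theorem \cite{barr}, a randomization in the style of Kilian \cite{kilian}, the grouping of variables from \cite{chen}, and an indicator embedding related to that of \cite{ab}. Broadbent and Grilo \cite{bg} earlier used locally simulatable proofs to show that consistency of quantum marginals is hard.

Section~\ref{sec:model} gives the model and the detector. Section~\ref{sec:algo} presents the algorithm, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\medskip\noindent\textbf{Notations.} We write $[M]=\{1,\dots,M\}$, $t_+=\max\{t,0\}$, and $|\cdot|$ for the Euclidean norm. An absolutely continuous measure is identified with its density, and $\int$ denotes Lebesgue integration over $\R^d$.

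\section{Sinkhorn Distributionally Robust Testing of Many Hypotheses}\label{sec:model}

The samples $x_1,\dots,x_n\in\R^d$ are split into nonempty classes $I_1,\dots,I_M$ of sizes $n_k$. Sample $i$ belongs to class $k(i)$. Hypothesis $k$ has prior $p_k>0$, with $\sum_kp_k=1$, and we set $q_i=p_{k(i)}/n_{k(i)}$. For a regularization parameter $\epsilon>0$, let $K_i$ be the density of $\cN(x_i,\epsilon I)$ and let $\cK=\sum_iq_iK_i$. Define
\[
\cI_k(P)=\inf\Big\{\frac1{n_k}\sum_{i\in I_k}\KL(Q_i\|K_i):\ \frac1{n_k}\sum_{i\in I_k}Q_i=P\Big\},
\qquad \cP_k=\{P:\cI_k(P)\le r_k\},
\]
where the $Q_i$ are probability measures and $r_k>0$. For the cost $\frac12|x-z|^2$ and the Lebesgue reference measure, $\cP_k$ is the Sinkhorn ball of radius $\epsilon r_k-\frac{\epsilon d}{2}\log(2\pi\epsilon)$ around the empirical distribution of class $k$ \cite[Proposition~1]{source}.

A \emph{test} is a measurable map $\pi:\R^d\to[0,1]^M$ with $\sum_k\pi_k\le1$. It accepts hypothesis $k$ with probability $\pi_k(z)$, and abstention counts as an error. The problem is
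\begin{equation}\tag{SDRHT}
R^\star=\inf_{\text{tests }\pi}R(\pi),\qquad R(\pi)=\sum_kp_k\sup_{P\in\cP_k}\E_P[1-\pi_k].
\end{equation}
We use the same formula for $R(\pi)$ when $\pi$ takes values in $[0,1]^M$ but is not a test. For nonnegative densities $\mu^1,\dots,\mu^M$, put
\[
\cB(\mu^1,\dots,\mu^M)=\int\min_l\sum_{k\ne l}\mu^k .
\]
This functional is concave and nondecreasing, and it is $1$-Lipschitz in $L^1$. The number $\cB(p_1P_1,\dots,p_MP_M)$ is the Bayes error between $P_1,\dots,P_M$. It is at most $R^\star$ when every $P_k$ lies in $\cP_k$.

\begin{definition}[Three Tasks]
At accuracy $\delta$, we consider the following tasks.
\begin{itemize}
\item[(V)] \emph{Value:} estimate $R^\star$ within $\delta$.
\item[(D)] \emph{Detector:} construct a test with $R(\pi)\le R^\star+\delta$.
\item[(G)] \emph{Generation:} construct samplers for $P_k\in\cP_k$ with $\cB(p_1P_1,\dots,p_MP_M)\ge R^\star-\delta$.
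\end{itemize}
\end{definition}

\subsection{A Convex Upper Bound}

Let $\xi=(s,\theta)\in\R^n\times(0,\infty)^M$ and $\tau_k=\theta_k/r_k$. We abbreviate $\tau_{k(i)}$ by $\tau_{(i)}$. For $\pi\in[0,1]^M$, define
\begin{equation}\label{eq:f}
v_i=\frac{1-\pi_{k(i)}-s_i}{\tau_{(i)}},\qquad
f(\xi,\pi,z)=\sum_iq_iK_i(z)\big[\theta_{k(i)}+s_i+\tau_{(i)}(e^{v_i}-1)\big].
\end{equation}
For a measurable map $\pi:\R^d\to[0,1]^M$, let $F(\xi,\pi)=\int f(\xi,\pi(z),z)\,dz$.

\begin{lemma}[Upper Bound]\label{lem:weak}
The functional $F$ is jointly convex, and $0\le R(\pi)\le F(\xi,\pi)$.
\end{lemma}

\subsection{Water-Filling Detectors}

Fix $\xi$ and $L\in[M]$. At each $z$, define $a_i=q_iK_i(z)e^{(1-s_i)/\tau_{(i)}}$ and $A_k=\sum_{i\in I_k}a_i$. Then set
\begin{equation}\label{eq:water}
\log y=\max_{H\subseteq[M],\ 1\le|H|\le L}\frac{\sum_{k\in H}\tau_k\log A_k-1}{\sum_{k\in H}\tau_k},
\qquad
\pi^{\xi,L}_k(z)=\tau_k\Big(\log\frac{A_k}{y}\Big)_+ .
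\end{equation}
Each $A_k$ is a reweighted Gaussian mixture, and $y$ is a common water level. With $\pi=\pi^{\xi,L}$ in \eqref{eq:f}, define the tilted densities
\[
\mu_i=q_iK_ie^{v_i},\qquad \mu^k=\sum_{i\in I_k}\mu_i=\min\{A_k,y\}.
\]

\begin{lemma}[Water-Filling]\label{lem:water}
At every $z$, the vector $\pi=\pi^{\xi,L}(z)$ has the following properties.
\begin{enumerate}
\item Its $L$ largest coordinates sum to one.
\item $\max_k\mu^k=y\le\sum_k\mu^k\pi_k$.
\item For $L=M$, it minimizes $f(\xi,\cdot,z)$ over $\{\pi'\ge0:\sum_k\pi'_k\le1\}$.
\end{enumerate}
\end{lemma}

Thus $\pi^{\xi,M}$ is a test. Sorting the $A_k$ evaluates it in $O(nd+M\log M)$ operations. For $L<M$, the coordinates of $\pi^{\xi,L}$ may sum to more than one, and we use this map only during training.

\section{An Approximation Scheme}\label{sec:algo}

The densities $\mu_i$ may put their mass where every $K_i$ is exponentially small, so samples from the kernels do not suffice. We first find a proposal distribution that covers them.

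\subsection{A Gaussian Envelope}

A \emph{group} is a nonempty set $S\subseteq[n]$ with at most one index from each class. There are at most $n^L$ groups of size at most $L$. Put $\tau_S=\sum_{i\in S}\tau_{(i)}$ and $\bar x_S=\sum_{i\in S}\tau_{(i)}x_i/\tau_S$, and define
\begin{equation}\label{eq:omega}
\log\omega_S=\frac1{\tau_S}\Big[\sum_{i\in S}\Big(1-s_i+\tau_{(i)}\log q_i-\frac{\tau_{(i)}|x_i-\bar x_S|^2}{2\epsilon}\Big)-1\Big],
\qquad
g=\sum_{|S|\le L}\omega_S\,\cN(\bar x_S,\epsilon I).
\end{equation}

\begin{lemma}[Envelope]\label{lem:env}
At every $z$, we have $n^{-L}g\le\sum_i\mu_i\le n^2g$.
\end{lemma}

\subsection{The Algorithm}

Write $\nabla_\xi f$ for the partial gradient of $f$ with $\pi$ held fixed.

\medskip
\noindent\textbf{Algorithm 1.} Given $\delta\in(0,1)$, set $L=\min\{M,\lceil2/\delta\rceil\}$ and
\[
\eta=\frac{\delta}{16},\quad B=\frac{9n^2}{\eta},\quad \Delta=3\sqrt n,\quad
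T=\Big\lceil\Big(\frac{168\,n^{L+1}B\Delta}{\eta}\Big)^2\Big\rceil,\quad
\Xi=[0,2]^n\times[\eta,1]^M .
\]
Start from any $\xi_1\in\Xi$. For $t=1,\dots,T$:
\begin{itemize}
\item[1.] Compute the envelope $g_t$ at $\xi_t$, and let $\alpha_t=1/(1+\int g_t)$.
\item[2.] Draw $z_t$ from the Gaussian mixture $\alpha_t(\cK+g_t)$.
\item[3.] Evaluate $f$ and $\nabla_\xi f$ at $(\xi_t,\pi^{\xi_t,L}(z_t),z_t)$. Divide both by $(\cK+g_t)(z_t)$, and call the results $\hat f_t$ and $\hat G_t$.
\item[4.] Let $\xi_{t+1}$ be the projection of $\xi_t-\frac{\Delta}{B\sqrt T}\hat G_t$ onto $\Xi$.
\end{itemize}
Put $W=\sum_t\alpha_t$ and $\bar\xi=\sum_t\alpha_t\xi_t/W$. Let $\ell=1/L$ if $L<M$, and $\ell=0$ otherwise. Let $\xi'$ be $\bar\xi$ with $\ell$ added to every $s_i$. Return the value $\sum_t\hat f_t/W$, the detector $\pi^{\xi',M}$, and the generators defined in \eqref{eq:gen} of the appendix.

\medskip
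We count arithmetic operations, comparisons, evaluations of $\exp$ and $\log$, and draws of uniform or Gaussian variables at unit cost.

\begin{theorem}[Approximation Scheme]\label{thm:upper}
Algorithm~1 uses $O(Ld\,n^{3L+7}\delta^{-4})$ operations. With probability at least $0.97$, it solves tasks {\rm(V)}, {\rm(D)}, and {\rm(G)} at accuracy $\delta$, and each generated sample takes $O(Ld\,n^{2L+3}/\delta)$ operations in expectation. The implied constants are absolute.
\end{theorem}

Letting $\delta\to0$ shows that $R^\star=\inf_\xi R(\pi^{\xi,M})$, so the closed form \eqref{eq:water} loses nothing. The deterministic rule $\arg\max_k\pi^{\xi',M}_k$ has error at most $2(R^\star+\delta)$, since it can miss hypothesis $k$ only where $\pi^{\xi',M}_k\le1/2$.

\begin{remark}[Precision]
The algorithm does not exploit unit-cost arithmetic on huge numbers. It needs only ratios of densities, which can be computed from their logarithms. On rational input, and on the range where $z_t$ falls with overwhelming probability, these logarithms have size and Lipschitz constant at most exponential in the input length. Polynomially many bits therefore make the bias of $\hat f_t$ and $\hat G_t$ negligible.
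\end{remark}

\section{Optimality of the Exponent}\label{sec:lower}

This section works with randomized Turing machines that succeed with probability $2/3$. The \emph{size} of an instance is its length in bits. An algorithm solves (D) or (G) in time $t$ if it outputs, in time $t$, a program that makes a decision or draws a sample in expected time $t$. A detector reads the digits of its observation on demand. A sampler may spend a further factor polynomial in the number of digits requested.

\begin{definition}[Randomized ETH and Gap-ETH]
Consider 3-CNF formulas on $N$ variables in which each variable occurs at most $D$ times. The \emph{Exponential Time Hypothesis} (ETH) asserts that, for some $c>0$ and $D$, no randomized algorithm decides their satisfiability in time $O(2^{cN})$. \emph{Gap-ETH} asserts that, for some $c,\sigma>0$ and $D$, no such algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\sigma N$ clauses.
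\end{definition}

These are the usual hypotheses \cite{ipz,dinur,mr} in bounded-occurrence form. The bound on occurrences is without loss of generality \cite{ipz,py}.

\begin{theorem}[Lower Bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item At accuracy $1/(32M^3)$, task {\rm(V)} is NP-hard, and a polynomial-time algorithm for {\rm(G)} implies $\mathrm{NP}\subseteq\mathrm{BPP}$. Both statements hold with equal priors and $240$ samples per hypothesis.
\item Under ETH, there are $a>0$ and $M_0$ such that, for every fixed $M\ge M_0$, neither {\rm(V)} nor {\rm(G)} can be solved at accuracy $1/(32M^3)$ in time $O(\mathrm{size}^{aM})$.
\item Under Gap-ETH, there are $a,b>0$ and $M_0$ such that, for every fixed $M\ge M_0$, none of {\rm(V)}, {\rm(D)}, {\rm(G)} can be solved at accuracy $b/M$ in time $O(\mathrm{size}^{aM})$ on instances with at most $M$ hypotheses. For {\rm(V)} and {\rm(G)}, the priors can be taken equal.
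\end{enumerate}
\end{theorem}

Given $M$ and $\delta$, apply part (III) with $\min\{M,\lfloor b/\delta\rfloor\}$ hypotheses. It follows that, under Gap-ETH, the exponent in Theorem~\ref{thm:upper} is optimal up to a constant factor.

The difficulty is that one hidden group of $M$ samples changes $R^\star$ by an amount that vanishes as the classes grow. To get a gap independent of $n$, a satisfying assignment must produce a coupling of the entire empirical distributions. Yet the reduction has to write these distributions down without knowing the assignment. The next proposition achieves both.

\begin{proposition}[Instances with Known Marginals]\label{prop:inst}
From a 3-CNF formula with at most $D$ occurrences per variable, one can construct $M$ equally large classes of unit vectors with the following property. Two vectors from different classes have inner product $1/(M-1)$ or $0$, and we call them \emph{consistent} in the first case.
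\begin{enumerate}
\item If the formula is satisfiable, there is a random group of $M$ pairwise consistent vectors whose $k$-th member is uniform on class $k$.
\item If it is unsatisfiable, every group of $M$ vectors has an inconsistent pair.
\end{enumerate}
The construction has two versions. The first runs in deterministic polynomial time and has $M=O(N)$ and $240$ vectors per class. In the second, $M$ is any sufficiently large fixed integer, and the construction takes time $2^{O(N/M)}$ and succeeds with probability $1-o(1)$ as $N\to\infty$. In that version, we also have:
\begin{enumerate}[resume]
\item If every assignment violates at least $\sigma N$ clauses, every group of $M$ vectors has at least $\beta\binom M2$ inconsistent pairs, where $\beta=\beta(\sigma,D)>0$.
\end{enumerate}
\end{proposition}

The same vectors give lower bounds without regularization. Write $\widehat P_k$ for the empirical distribution of class $k$.

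\begin{corollary}[Unregularized Transport]\label{cor:wass}
Under Gap-ETH, there are $a,b>0$ and $M_0$ such that, for every fixed $M\ge M_0$, neither of the following can be computed in time $O(\mathrm{size}^{aM})$:
\begin{enumerate}
\item the value $R^\star$ within $b/M$, when the $\cP_k$ are $W_2$-balls around the $\widehat P_k$;
\item the barycenter cost $\min_\nu\frac1M\sum_kW_2^2(\widehat P_k,\nu)$ within a factor $1+b/M$.
\end{enumerate}
\end{corollary}

Finally, \cite{source} also considers a penalized formulation. Up to an additive constant, its multi-class version with penalties $\lambda_k>0$ has the risk
\[
R_{\rm soft}(\pi)=\sum_kp_k\sup_P\big\{\E_P[1-\pi_k]-\epsilon\lambda_k\cI_k(P)\big\}.
\]

\begin{corollary}[Soft Constraints]\label{cor:soft}
The statements of Theorem~\ref{thm:upper} on {\rm(V)} and {\rm(D)}, and those of Theorem~\ref{thm:lower} on {\rm(V)}, also hold for $R_{\rm soft}$.
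\end{corollary}

\section{Conclusions and Discussions}\label{sec:conc}

For the quadratic cost and randomized tests, Sinkhorn robust testing has a polynomial-time approximation scheme for any number of hypotheses. Its detector is explicit and cheap to evaluate. Under Gap-ETH, the exponent $\min\{M,1/\delta\}$ of its training time cannot be improved beyond a constant factor.

Several questions remain. The polynomials in Theorem~\ref{thm:upper} are far from practical, and we report no experiments. Our hard instances have growing dimension and $\epsilon$ of order at most $1/d$, so they do not exclude faster algorithms when $d$ or $\epsilon$ is fixed. We also do not know whether ETH alone gives the bound at accuracy $b/M$.

\appendix
\section{Technical Analyses and Proofs}

We use the Gibbs inequality $\E_Q[h]\le\KL(Q\|K)+\log\E_K[e^h]$ and the convexity of $\KL$ throughout.

\subsection{Proofs of Lemmas~\ref{lem:weak}--\ref{lem:env}}

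\begin{proof}[Proof of Lemma~\ref{lem:weak}]
The function $(u,\tau)\mapsto\tau e^{u/\tau}$ is convex for $\tau>0$, so $f$ and $F$ are convex. For $i\in I_k$, the Gibbs inequality and $\log x\le x-1$ give
\[
\E_{Q_i}[1-\pi_k]\le\tau_k\KL(Q_i\|K_i)+s_i+\tau_k\int K_i(e^{v_i}-1).
\]
Multiply by $q_i$, sum over $i$, and use $\tau_k\cI_k(P)\le\theta_k$ for $P\in\cP_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:water}]
By \eqref{eq:water}, $\sum_{k\in H}\tau_k\log(A_k/y)\le1$ whenever $|H|\le L$, with equality for some such $H$. Discarding the negative terms gives (I). We have $\mu^k\le y$ for all $k$, with equality when $\pi_k>0$. Hence $\sum_k\mu^k\pi_k=y\sum_k\pi_k\ge y$, which gives (II). Finally, $\partial f/\partial\pi_k=-\mu^k$. For $L=M$, convexity gives
\[
f(\xi,\pi',z)-f(\xi,\pi,z)\ge\sum_k\mu^k(\pi_k-\pi'_k)\ge y-y\sum_k\pi'_k\ge0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
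Completing the square shows that
\[
g_S:=e^{-1/\tau_S}\prod_{i\in S}a_i^{\tau_{(i)}/\tau_S}=\omega_S\,\cN(\bar x_S,\epsilon I).
\]
Since $\max_{i\in I_k}a_i\le A_k\le n\max_{i\in I_k}a_i$, formula \eqref{eq:water} gives $\max_Sg_S\le y\le n\max_Sg_S$, where $S$ ranges over groups of size at most $L$. Lemma~\ref{lem:water}(II) gives $y\le\sum_i\mu_i\le My$. The claim follows from $M\le n$ and $n^{-L}g\le\max_Sg_S\le g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\psi(v)=ve^v-e^v+1\ge0$. For nonnegative densities, write $\mathcal D(\mu\|\nu)=\int(\mu\log\frac\mu\nu-\mu+\nu)$. At the point $(\xi,\pi^{\xi,L})$, define
\[
m_i=\int\mu_i,\qquad m=\sum_im_i,\qquad
\kappa_k=\frac1{r_k}\sum_{i\in I_k}\int q_iK_i\psi(v_i)=\frac1{r_k}\sum_{i\in I_k}\mathcal D(\mu_i\|q_iK_i).
\]
An index $t$ marks the value of a quantity at $\xi_t$. A bar marks its average over $t$ with weights $\alpha_t/W$.

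\medskip\noindent\textbf{Step 1: One iteration.}
Differentiating \eqref{eq:f} gives
\[
\partial_{s_i}f=q_iK_i-\mu_i,\qquad
\partial_{\theta_k}f=\sum_{i\in I_k}q_iK_i\big(1-\psi(v_i)/r_k\big).
\]
Thus $G:=\int\nabla_\xi f$ has coordinates $q_i-m_i$ and $p_k-\kappa_k$. Substitution verifies the identity
\[
f=\xi\cdot\nabla_\xi f+\sum_k\mu^k(1-\pi_k).
\]
By Lemma~\ref{lem:water}(II), the last sum is at most $\sum_k\mu^k-\max_k\mu^k$. Writing $F_t=F(\xi_t,\pi^{\xi_t,L})$, we obtain
\begin{equation}\label{eq:euler}
0\le F_t\le G_t\cdot\xi_t+\cB(\mu_t).
\end{equation}

On $\Xi$ we have $\tau_{(i)}|v_i|\le2$, and therefore $|v_i|/r_{k(i)}\le2/\eta$. Both $\psi(v)$ and $|e^v-1|$ are at most $|v|(1+e^v)$. Using Lemma~\ref{lem:env},
\[
|f|+\|\nabla_\xi f\|_1\le\frac9\eta\Big(\cK+\sum_i\mu_i\Big)\le B(\cK+g).
\]
Hence $|\hat f_t|\le B$ and $|\hat G_t|\le B$. Their conditional means given the past are $\alpha_tF_t$ and $\alpha_tG_t$. The other half of Lemma~\ref{lem:env} gives
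\begin{equation}\label{eq:alpha}
\alpha_t(1+m_t)\ge n^{-L}.
\end{equation}

\medskip\noindent\textbf{Step 2: Regret.}
The diameter of $\Xi$ and the norms of its points are at most $\Delta$. Expanding $|\xi_{t+1}-\xi|^2$ and summing gives $\sum_t\hat G_t\cdot(\xi_t-\xi)\le B\Delta\sqrt T$ for every $\xi\in\Xi$. By Chebyshev's inequality for martingales, with probability at least $0.97$,
\[
\Big|\sum_t(\hat f_t-\alpha_tF_t)\Big|\le10B\sqrt T,\qquad
\Big|\sum_t(\hat G_t-\alpha_tG_t)\Big|\le10B\sqrt T,
\]
and $|\sum_t(\hat G_t-\alpha_tG_t)\cdot\xi_t|\le10B\Delta\sqrt T$. We work on this event. By \eqref{eq:euler}, every $\xi\in\Xi$ satisfies
\begin{equation}\label{eq:regret}
0\le\sum_t\alpha_tF_t\le\sum_t\alpha_t\big[G_t\cdot\xi+\cB(\mu_t)\big]+E,
\qquad E:=21B\Delta\sqrt T\le\frac{\eta T}{8n^{L+1}}.
\end{equation}

First take all $s_i=2$ and all $\theta_k=\eta$. Then $G_t\cdot\xi+\cB(\mu_t)\le3-m_t$. With \eqref{eq:alpha}, this gives $Tn^{-L}\le4W+E$. Consequently,
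\begin{equation}\label{eq:W}
W\ge\frac{T}{8n^L},\qquad \frac EW\le\frac\eta n .
\end{equation}
So the returned value is within $\eta$ of $\bar F$. The vector $\sum_t\hat G_t/W$ provides estimates $\hat m_i$ and $\hat\kappa_k$ that are within $\eta/n$ of $\bar m_i$ and $\bar\kappa_k$.

Next take $s_i=1$ if $\bar m_i>q_i$ and $s_i=0$ otherwise. Take $\theta_k=1$ if $\bar\kappa_k>p_k$ and $\theta_k=\eta$ otherwise. From \eqref{eq:regret} and the concavity of $\cB$,
\begin{equation}\label{eq:cert}
\bar F\le\cB(\bar\mu)-V+2\eta,\qquad
V:=\sum_i(\bar m_i-q_i)_++\sum_k(\bar\kappa_k-p_k)_+ .
\end{equation}

\medskip\noindent\textbf{Step 3: The detector.}
Let $\bar\pi$ be the weighted average of the maps $\pi^{\xi_t,L}$. Any $L$ of its coordinates sum to at most one. If $L<M$, fewer than $L$ coordinates exceed $1/L$. Thus $\tilde\pi=(\bar\pi-\ell)_+$ is a test, and this also holds when $L=M$. Passing from $(\bar\xi,\bar\pi)$ to $(\xi',\tilde\pi)$ increases no $v_i$. Lemmas~\ref{lem:weak} and~\ref{lem:water}(III) give
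\begin{equation}\label{eq:det}
R(\pi^{\xi',M})\le F(\xi',\pi^{\xi',M})\le F(\xi',\tilde\pi)\le F(\bar\xi,\bar\pi)+\ell\le\bar F+\ell .
\end{equation}

\medskip\noindent\textbf{Step 4: The generators.}
Put $m_i^-=\hat m_i-\eta/n$ if $\hat m_i\ge2\eta/n$, and $m_i^-=0$ otherwise. Then $m_i^-\le\bar m_i\le m_i^-+3\eta/n$. Put $\kappa_k^+=\hat\kappa_k+\eta/n\ge\bar\kappa_k$ and $c_k=p_k/\max\{p_k,\kappa_k^+\}$. Define
\begin{equation}\label{eq:gen}
u_i=c_{k(i)}\min\{q_i,m_i^-\},\qquad
q_iQ_i=u_i\frac{\bar\mu_i}{\bar m_i}+(q_i-u_i)K_i,\qquad
P_k=\frac1{n_k}\sum_{i\in I_k}Q_i .
\end{equation}
We have
\[
\mathcal D(\bar\mu_i\|q_iK_i)=\bar m_i\KL(\bar\mu_i/\bar m_i\|K_i)+\big[\bar m_i\log(\bar m_i/q_i)-\bar m_i+q_i\big],
\]
and the bracket is nonnegative. Since $u_i\le c_{k(i)}\bar m_i$, convexity gives
\[
p_k\cI_k(P_k)\le\sum_{i\in I_k}u_i\KL(\bar\mu_i/\bar m_i\|K_i)\le c_kr_k\bar\kappa_k\le p_kr_k .
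\]
Hence $P_k\in\cP_k$.

The density $q_iQ_i$ dominates $(u_i/\bar m_i)\bar\mu_i$. The mass removed from $\bar\mu_i$ in this way satisfies
\[
\bar m_i-u_i\le(\bar m_i-q_i)_++3\eta/n+(1-c_{k(i)})q_i .
\]
Also $p_k(1-c_k)\le(\kappa_k^+-p_k)_+\le(\bar\kappa_k-p_k)_++2\eta/n$. The total mass removed is therefore at most $V+5\eta$. Since $\cB$ is nondecreasing and $1$-Lipschitz, \eqref{eq:cert} and \eqref{eq:det} give
\[
R^\star\le R(\pi^{\xi',M})\le\bar F+\ell\le\cB(p_1P_1,\dots,p_MP_M)+\ell+7\eta\le R^\star+\ell+7\eta .
\]
As $\ell+8\eta\le\delta$, all three tasks are solved.

\medskip\noindent\textbf{Step 5: Running time.}
An iteration costs $O(Ld\,n^L)$ operations, and $T=O(n^{2L+7}\delta^{-4})$. To sample $\bar\mu_i/\bar m_i$, choose $t$ uniformly from $[T]$ and draw $z$ from $\alpha_t(\cK+g_t)$. Accept it with probability $\mu_{i,t}(z)/(n^2(\cK+g_t)(z))$, which is at most one by Lemma~\ref{lem:env}. The accepted draws have density proportional to $\bar\mu_i$, and the acceptance rate is $W\bar m_i/(Tn^2)$. This component is used only when $m_i^->0$, in which case $\bar m_i\ge\eta/n$. By \eqref{eq:W}, the rate is then at least $\eta/(8n^{L+3})$. \qed

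\subsection{Proof of Proposition~\ref{prop:inst}}

Constants in this proof depend only on $D$, except that $\beta$ also depends on $\sigma$.

\medskip\noindent\textbf{Step 1: A constraint graph.}
Write each variable as the sum modulo two of two bits, called its \emph{shares}. A clause $C$ is then a predicate of at most six shares. Barrington's theorem \cite{barr} implies that there is an absolute constant $J\ge2$ with the following property. For each $C$, there are shares $b_1,\dots,b_J$ of its variables and maps $h_1,\dots,h_J$ from $\{0,1\}$ to the symmetric group $S_5$ such that
\[
h_1(b_1)\cdots h_J(b_J)=\mathrm{id}\iff C\text{ is satisfied}.
\]

Create a node $(C,j)$ for each clause and each $j\in[J]$. We say that it \emph{reads} $b_j$. Its label is a pair $(b,w)\in\{0,1\}\times S_5$, so there are $240$ labels. Each edge requires its two endpoints to assign it the same value. There are two kinds of edges:
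\begin{itemize}
\item An edge joins $(C,j)$ to $(C,j+1)$, with $J+1$ read as $1$. The first node assigns it $w\,h_j(b)$, and the second assigns it its own $w$.
\item An edge joins any two nodes that read the same share. Each assigns it its own $b$.
\end{itemize}
This graph has $O(N)$ nodes and bounded degree.

Given a labeling, set each share to the value $b$ of one node that reads it, or arbitrarily if there is none. If no edge incident to a node of $C$ is violated, the product around the cycle of $C$ is the identity, so $C$ is satisfied. Thus a labeling that violates $e$ edges gives an assignment that violates at most $2e$ clauses.

Conversely, fix a satisfying assignment. Choose the two shares of each variable uniformly subject to their sum. Choose the component $w$ of each node $(C,1)$ uniformly. Make all these choices independently, and propagate $w$ around the cycles. All edges are satisfied. Each node has a uniform label, because its share is uniform and its $w$ is uniform given all shares. Nodes whose clauses are pairwise variable-disjoint have independent labels.

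\medskip\noindent\textbf{Step 2: Blocks.}
Color the nodes greedily with a constant number $\chi$ of colors, so that distinct nodes of one color have variable-disjoint clauses. We split the nodes into $M$ blocks, each of one color. Then no edge lies inside a block.

In the first version, every node is its own block.

In the second version, take $M\ge\chi$ and reserve $\lfloor M/\chi\rfloor$ blocks for each color. Send each node to a uniformly random block of its color. A block has $O(N/M)$ nodes in expectation, and two blocks are joined by $O(N/M^2)$ edges in expectation. These counts have variance $O(N)$, since degrees are bounded. For fixed $M$, Chebyshev's inequality shows that with probability $1-o(1)$ all blocks have at most $C_0N/M$ nodes and all pairs have at most $C_0N/M^2$ edges. Add isolated nodes to make the blocks equally large. In the random labeling of Step~1, give these nodes independent uniform labels.

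\medskip\noindent\textbf{Step 3: Vectors.}
Class $k$ has one vector for each labeling $\lambda$ of block $k$, counted with multiplicity. Let $\lambda|_l$ be the list of values that $\lambda$ assigns to the edges between blocks $k$ and $l$, in a fixed order of those edges. The list may be empty. Define
\[
x_\lambda=\frac1{\sqrt{M-1}}\sum_{l\ne k}e_{\{k,l\},\,\lambda|_l},
\]
where the $e$'s are distinct coordinate vectors. At most $Mn$ coordinates occur. Vectors from classes $k\ne l$ have inner product $1/(M-1)$ if all edges between the two blocks are satisfied, and $0$ otherwise.

The random labeling of Step~1 is uniform on each block, which proves (I). A group with no inconsistent pair yields a satisfying assignment, which proves (II). In the second version, a group with fewer than $\beta\binom M2$ inconsistent pairs violates at most $\beta C_0N/2$ edges. It yields an assignment that violates at most $\beta C_0N$ clauses. Any $\beta<\sigma/C_0$ proves (III). Finally, $n\le M\cdot240^{C_0N/M}$, which gives the time bound. \qed

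\subsection{Proof of Theorem~\ref{thm:lower}}

Take the vectors of Proposition~\ref{prop:inst} with $M\ge8$. Call them a \emph{yes-instance} if its part (I) applies. Call them a \emph{no-instance} if every group of $M$ vectors has at least $\beta\binom M2$ inconsistent pairs. For the first two parts of the theorem, $\beta=1/\binom M2$. For the third, $\beta\le1$ is a rational constant. Use equal priors and set
\[
\zeta=\frac{\beta}{12M},\qquad \epsilon=\frac{\zeta^2}{d},\qquad r_k=r=\frac{1-2/M}{2\epsilon}.
\]
Multiplying the vectors by $\sqrt{M-1}$ and $\epsilon$ by $M-1$ gives an equivalent instance with rational data.

\medskip\noindent\textbf{Step 1: Yes-instances.}
Let $(X_1,\dots,X_M)$ be the random consistent group, and let $\bar X$ be its mean. Since $X_k\cdot\sum_lX_l=2$, we have $|X_k-\bar X|^2=1-2/M$ for every $k$. Let $\nu$ be the law of $\bar X$ plus independent $\cN(0,\epsilon I)$ noise. For $i\in I_k$, let $Q_i$ be this law conditioned on the $k$-th member being sample $i$. Convexity gives $\KL(Q_i\|K_i)\le r$. Hence $\nu$ belongs to every $\cP_k$, and $R^\star=1-1/M$.

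\medskip\noindent\textbf{Step 2: A family of detectors.}
If a group $S$ has $j$ consistent pairs, then
\begin{equation}\label{eq:var}
\min_z\sum_{i\in S}|z-x_i|^2=|S|-1-\frac{2j}{|S|(M-1)} .
\end{equation}
The last fraction is at most $(|S|-1)/(M-1)\le1$. In a no-instance, extending $S$ to $M$ vectors shows that it is also at most $(1-\beta)M/|S|$. The product of these two bounds is at most $1-\beta$. So in a no-instance the fraction is at most $\sqrt{1-\beta}\le1-\beta/2$.

For $\lambda\in(0,1/4]$ and $\beta'\in\{0,\beta\}$, define
\[
u=\lambda+\frac{1-2\lambda+\lambda\beta'/2}{M},\qquad
\phi^{\lambda,\beta'}_k(z)=\Big(u-\lambda\min_{i\in I_k}|z-x_i|^2\Big)_+ .
\]
Suppose that $\beta'=0$, or that we have a no-instance. Given $z$, let $S$ consist of a nearest sample from each class with $\phi_k(z)>0$. If $S$ is nonempty, \eqref{eq:var} gives
\[
\sum_k\phi_k(z)\le|S|u-\lambda(|S|-2+\beta'/2)\le1 .
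\]
So $\phi^{\lambda,\beta'}$ is a test in these cases.

Apply the Gibbs inequality to $|z-x_i|^2/(2\epsilon(1+\zeta))$. Its exponential moment under $K_i$ is $(1+1/\zeta)^{d/2}\le e^{d/(2\zeta)}$. Hence
\begin{equation}\label{eq:second}
\E_{Q_i}|z-x_i|^2\le2\epsilon(1+\zeta)\KL(Q_i\|K_i)+2\zeta .
\end{equation}
For $P\in\cP_k$, the infimum over decompositions of the average of the right side is at most $1-2/M+3\zeta$. On every instance, therefore,
\begin{equation}\label{eq:succ}
\inf_{P\in\cP_k}\E_P\,\phi_k^{\lambda,\beta'}\ge\frac1M+\frac{\lambda\beta'}{2M}-3\lambda\zeta .
\end{equation}
For $\phi^\circ:=\phi^{1/4,\beta}$, the right side equals $\frac1M+\frac\beta{16M}$.

\medskip\noindent\textbf{Step 3: Task (V).}
In a no-instance, $\phi^\circ$ is a test, so $R^\star\le1-\frac1M-\frac\beta{16M}$. By Step~1, accuracy $\beta/(64M)$ separates the two cases.

\medskip\noindent\textbf{Step 4: Task (G).}
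Let $Z=\{z:\sum_k\phi^\circ_k(z)>1+\beta/64\}$. On every instance, $\phi^\circ\mathbf 1_{Z^c}/(1+\beta/64)$ is a test. Suppose that $(P_k)$ solves (G) at accuracy $\beta/(64M)$ on a yes-instance, and let $\bar P=\frac1M\sum_kP_k$. No test has average success above $\frac1M+\frac\beta{64M}$ against these distributions. By \eqref{eq:succ},
\[
\frac1M+\frac{\beta}{64M}\ge\frac{1+\beta/16}{M(1+\beta/64)}-\bar P(Z)\ge\frac1M+\frac\beta{32M}-\bar P(Z).
\]
Thus $\bar P(Z)\ge\beta/(64M)$, and $O(M/\beta)$ draws find a point of $Z$ with high probability. In a no-instance, $\sum_k\phi^\circ_k\le1$ everywhere. Each $\phi_k^\circ$ is $1$-Lipschitz, so $O(\log(Md/\beta))$ digits per coordinate suffice to separate the two cases.

\medskip\noindent\textbf{Step 5: Task (D).}
Here $\beta$ is a constant and $M\ge10240/\beta$. Add a hypothesis $0$ whose training set consists of all $n$ samples, with $r_0=(\beta/1024)^2$. Its kernel-smoothed distribution is $\cK=\frac1n\sum_iK_i$. Put $p=\beta/(32M)$, and take priors proportional to $p$ for hypothesis $0$ and to $1/M$ for each of the others. For a test $\pi$, define
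\[
X=1-\int\pi_0\,\cK,\qquad Y=\frac1M\sum_{k=1}^M\inf_{P\in\cP_k}\E_P\pi_k-\frac1M .
\]
By convexity and Pinsker's inequality, the worst-case success under hypothesis $0$ lies between $1-X-\sqrt{r_0}$ and $1-X$. A test that solves (D) at accuracy $\delta=\beta^2/(2^{16}M)$ therefore maximizes $Y-pX$ up to
\[
\delta':=2\delta+p\sqrt{r_0}=\beta p/512 .
\]

The choice $Q_i=\frac2MK_i+(1-\frac2M)\cN(0,\epsilon I)$ is feasible for each of the classes $1,\dots,M$. Using $\pi_k\le1-\pi_0$ on the first component and $\sum_k\pi_k\le1$ on the second, every test satisfies
\begin{equation}\label{eq:YX}
Y\le2X/M .
\end{equation}

Consider a no-instance. Complete $\phi^\circ$ by $\pi_0=1-\sum_k\phi_k^\circ$. This test has $Y\ge2p$ and $X\le1$, so $\sup(Y-pX)\ge p$. A solution of (D) then has $Y\ge p-\delta'\ge p/2$. By \eqref{eq:YX}, it has $X\ge\beta/128$.

Consider a yes-instance. Complete $\phi=\phi^{2/M,0}$ in the same way. By \eqref{eq:succ}, it has $Y\ge-16p/M$. Its level $u$ is at most $3/M$. Samples from different classes are at squared distance between $2-2/(M-1)$ and $2$. Hence $\phi_k(x_i)=0$ for $k\ne k(i)$, and $\phi_k(z)\le\phi_k(x_i)+\frac6M|z-x_i|$ for all $k$. Since $\E_{K_i}|z-x_i|\le\zeta$, this test has $X\le3/M+6\zeta\le4/M$. Thus $\sup(Y-pX)\ge-20p/M$. By Step~1, every test has $Y\le0$. A solution of (D) therefore has
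\[
X\le\frac{20}M+\frac{\delta'}p\le\frac\beta{256}.
\]

Running the detector on $O(\beta^{-2})$ draws from $\cK$ estimates $X$ well enough to separate the two cases.

\medskip\noindent\textbf{Step 6: Conclusion.}
In Steps 4 and 5, we abort if the total running time exceeds a large constant times its expected bound. Independent repetitions restore the success probability.

For $\beta=1/\binom M2$, we have $\beta/(64M)\ge1/(32M^3)$. Bounded-occurrence 3-SAT is NP-hard, so the first version of Proposition~\ref{prop:inst} proves part (I).

In the second version, the instance has size at most $2^{C_1N/M}$ for large $N$, where $C_1$ does not depend on $M$. An algorithm running in time $O(\mathrm{size}^{aM})$ would then separate the formulas in time $2^{aC_1N+O(N/M)}$. For small $a$ and large $M_0$, this is $O(2^{cN})$. This proves part (II) under ETH and part (III) under Gap-ETH. For task (D), use $M-1$ blocks and adjust the constants. \qed

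\subsection{Proofs of Corollaries~\ref{cor:wass} and~\ref{cor:soft}}

\begin{proof}[Proof of Corollary~\ref{cor:wass}]
Use the same vectors and the balls $\{P:W_2^2(\widehat P_k,P)\le1-2/M\}$. In a yes-instance, the law of $\bar X$ lies in every ball, so $R^\star=1-1/M$. In a no-instance, $\phi^\circ$ is a test with success at least $u-\frac14(1-\frac2M)=\frac1M+\frac\beta{8M}$.

The barycenter cost is the minimum of $\E[\frac1M\sum_k|X_k-\bar X|^2]$ over couplings of the $\widehat P_k$ \cite{ac}. By \eqref{eq:var}, it equals $1-2/M$ in a yes-instance and is at least $1-(2-\beta)/M$ in a no-instance. Step~6 above completes both proofs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:soft}]
For the algorithm, fix $\tau_k=\epsilon\lambda_k$, and delete $\theta$ from $f$ and $\Xi$. Lemmas~\ref{lem:weak}--\ref{lem:env} hold with $R_{\rm soft}$ in place of $R$. Put $\mathcal D_k=\sum_{i\in I_k}\mathcal D(\mu_i\|q_iK_i)$. The right side of \eqref{eq:euler} gains the nonpositive term $-\sum_k\tau_k\mathcal D_{k,t}$. So \eqref{eq:W} and \eqref{eq:det} are unchanged, and \eqref{eq:cert} becomes
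\[
\bar F\le\cB(\bar\mu)-\sum_k\tau_k\overline{\mathcal D}_k-\sum_i(\bar m_i-q_i)_++\eta .
\]
Take $c_k=1$ in \eqref{eq:gen}, so that $p_k\cI_k(P_k)\le\overline{\mathcal D}_k$. Then
\[
\bar F\le\cB(p_1P_1,\dots,p_MP_M)-\sum_kp_k\tau_k\cI_k(P_k)+4\eta\le\inf_\pi R_{\rm soft}(\pi)+4\eta,
\]
which gives (V) and (D).

For the lower bounds, take $\lambda_k=(1+\zeta)/2$ and $\tau=\epsilon\lambda_k$. In a yes-instance, the distribution $\nu$ shows that the value is at least $1-\frac1M-\tau r$. In a no-instance, \eqref{eq:second} gives $\E_P\phi^\circ_k+\tau\cI_k(P)\ge u-\zeta/2$ for every $P$. Since $\tau r=\frac14(1+\zeta)(1-\frac2M)$, the value is then at most $1-\frac1M-\tau r-\frac\beta{16M}$. This is the gap used in Step~3.
\end{proof}

\end{document}
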